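# Stable Score Offsets Force Smooth Pooled Densities: Sharp Limits on Diffusion Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage diffusion transfer relies on the offset between a target score and a pooled score being smoother than either score. How large can this gap be? We answer this question in the model of Yang and Madrid Padilla, on the region where the groups differ, provided the density ratio $h$ has only nondegenerate critical points there. Up to logarithms, the offset has joint space–time smoothness $q\ge1$ at vanishing noise if and only if $h$ has smoothness $2q+1$ and both the pooled density $p$ and $\nabla h\cdot\nabla p$ have smoothness $2q-1$. One regular offset therefore makes the pooled density regular in every direction. We then determine the minimax rate for the target density on this region, up to logarithms and for all sample sizes. The rate has a phase transition at dimension $d=2q$. For offsets of full arity, the target sample alone beats the known two-stage bound there, and an unlimited pooled sample is worth between one and two derivatives.

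## 1 Introduction

A diffusion model for a small target group can be trained by fitting a score to $n$ pooled observations and then fitting an offset to $n_\ell$ target observations. Yang and Madrid Padilla (2026), cited below as [YM], analyze this procedure. They assume that the pooled density has smoothness $s_0$ and that the offset remains a smooth composition as the noise vanishes. For an offset of smoothness $q$ in all $d+1$ space–time variables, their total-variation bound is
$$
\widetilde O\big(n^{-s_0/(2s_0+d)}+n_\ell^{-q/(2q+d+1)}\big).\tag{1}
$$
They compare this with an upper bound for separate fitting, which is $n_\ell^{-s_0/(2s_0+d)}$ for an equally rough target, and they leave lower bounds open. The predicted gain is largest when $s_0$ is small and $q$ is large.

Their examples raise the question of whether these two parameters can be chosen independently. Their Proposition 2 obtains an offset of smoothness $q$ from a pooled density of smoothness $2q+1$. Their Proposition 7 allows a cusp in the pooled density, but places it where the density ratio is constant.

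We show that for generic ratios this separation is unavoidable, and we compute the statistical consequences. Specifically:

- **A characterization of stable offsets.** Theorem 1 gives necessary and sufficient conditions for offset smoothness $q$ where the groups differ. For $d\ge2$, the pooled density can be two derivatives rougher there than [YM, Proposition 2] requires, and no rougher.

- **Minimax rates where the groups differ.** Theorem 2 gives matching upper and lower bounds, up to logarithms. The pooled exponent in (1) improves strictly on this region whenever $s_0<2q$. For $s_0\le2q-1$, the optimal exponent does not depend on $s_0$.

- **The gain from pooling.** Taking $n=0$ gives the optimal separate-fitting rate. With the parameters of the rough-density example in [YM], it is $n_\ell^{-2/5}$, whereas their benchmark is $n_\ell^{-1/6}$. Unlimited pooled data improve it only to $n_\ell^{-5/12}$.

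## 2 Related work

**Transfer and guidance in diffusion models.** Ouyang et al. (2024) express the offset through a conditional expectation of the density ratio. Xie, Blanchet and Xu (2026) give upper and lower bounds for estimating a score difference, with smoothness imposed separately on the densities and their ratio. The closest work is [YM], whose setting and boundary estimates we use. We study the constraint that regularity of the offset places on the densities.

**Statistical theory for diffusion models.** Oko et al. (2023) establish near-minimax rates for Besov densities. Kwon et al. (2025) and Fan et al. (2025) treat factorizable densities. Brosse and Dalalyan (2026) and Liu et al. (2026) derive small-noise properties of a score from properties of the data. Our main implication runs in the opposite direction and uses only a difference of two scores.

**Transport equations and directional smoothness.** Reading a diffusion equation as a transport equation for an unknown coefficient is a classical device in inverse problems (Richter, 1981; Alessandrini, 1986). Regularity of transport equations under hyperbolic dynamics goes back to de la Llave, Marco and Moriyón (1986), among others. Here the transport equation has discontinuous solutions, and we combine it with the heat equation to obtain ellipticity. Our entropy count adapts hyperbolic-cross approximation (Dũng et al., 2018) to an unknown vector field with zeros.

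## 3 Methodology

### 3.1 Grouped data and stable offsets

Let $p$ be the pooled density and $hp$ the target density, both supported on $K=[-1,1]^d$. As in [YM, Proposition 1], we assume throughout that
$$
L^{-1}\le p,h\le L\ \text{ on }K,\qquad h\text{ is }L\text{-Lipschitz on }K.\tag{2}
$$
We observe independent i.i.d. samples of size $n\ge0$ from $p$ and $n_\ell\ge1$ from $hp$. The pooled sample carries no labels.

The forward process is the Ornstein–Uhlenbeck process with mean multiplier $m_t=\exp(-\int_0^t\beta)$. The schedule $\beta$ is bounded above and away from zero and has bounded derivatives of all orders. Let $P_v$ denote convolution with $N(0,vI_d)$, and set
$$
u=P_vp,\qquad g=\log\frac{P_v(hp)}{P_vp},\qquad V=\nabla g .
$$
The offset, which is the target score minus the pooled score, equals
$$
\Delta(x,t)=m_t^{-1}V(x/m_t,\;m_t^{-2}-1).\tag{3}
$$

For $\sigma=k+\alpha$ with $k\in\mathbb N_0$ and $0<\alpha\le1$, we write $C^\sigma=C^{k,\alpha}$.

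**Definition 1 (Stable offset).** Let $q\ge1$. The offset is *$q$-stable* on an open set $U\subset K$ if every closed cube $W\subset U$ admits a constant $C$ such that
$$
\|\Delta\|_{C^q(W\times[\tau,1])}\le C\log^C(e/\tau),\qquad 0<\tau\le1/2 .
$$

Assumption 2 of [YM] represents the offset, down to times polynomially small in $n$, as a $\operatorname{polylog}(n)$ multiple of a fixed-depth composition of smooth Lipschitz constituents. The class $C^q$ is closed under composition for $q\ge1$. Their assumption therefore implies $q$-stability, where $q$ is the larger of $1$ and the smallest constituent smoothness.

The corresponding spatial class also permits logarithms. We write $f\in\Lambda^\sigma(U)$, with $\sigma=k+\alpha$ as above, if $f$ has $k$ continuous derivatives and, locally on $U$,
$$
|\nabla^kf(x)-\nabla^kf(y)|\le C|x-y|^\alpha\log^C(e/|x-y|).
$$

### 3.2 The region where the groups differ

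Let $I=[\min_{\partial K}h,\max_{\partial K}h]$ and define
$$
\Omega_\lambda=\{x\in K:\operatorname{dist}(h(x),I)>\lambda\},\qquad\lambda\ge0 .
$$
Under the collar condition of [YM], $h$ equals a constant $c_\partial$ near $\partial K$, and $\Omega_0=\{h\ne c_\partial\}$.

We call $h$ *Morse* on $\Omega_\lambda$ if it has two continuous derivatives there and $\nabla^2h$ is invertible at every critical point in $\Omega_\lambda$. This condition is generic among smooth functions.

**Definition 2 (Statistical model).** The class $\mathcal M=\mathcal M(q,s_0,\lambda,L)$ consists of the pairs $(p,h)$ that satisfy (2) and the following conditions:

1. $\|p\|_{C^{s_0}(K)}\le L$.
2. $\|\Delta\|_{C^q(K\times[\tau,1])}\le L\log^L(e/\tau)$ for $0<\tau\le1/2$.
3. $h$ is Morse on $\Omega_\lambda$, with $|\nabla h|+\sigma_{\min}(\nabla^2h)\ge1/L$ there.

Here $\sigma_{\min}$ is the smallest singular value. We study the minimax risk
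$$
\mathfrak R(n,n_\ell)=\inf_{\widehat f}\ \sup_{(p,h)\in\mathcal M}\ \mathbb E\int_{\Omega_{2\lambda}}|\widehat f-hp| .
$$
Neither $h$ nor the region is known to the estimator. For a density estimator, the loss is at most twice the total-variation error.

## 4 Theory

We first characterize stability in Theorem 1, then use the characterization to derive the rates in Theorem 2.

### 4.1 Regularity forced by a stable offset

We interpret $\nabla h\cdot\nabla p$ as the distribution $\operatorname{div}(p\nabla h)-p\operatorname{div}\nabla h$ and identify densities that agree almost everywhere.

**Theorem 1 (Characterization of offset stability).** *Let $q\ge1$ and $\lambda\ge0$, and suppose $h$ is Morse on $\Omega=\Omega_\lambda$. The offset is $q$-stable on $\Omega$ if and only if*
$$
h\in\Lambda^{2q+1}(\Omega),\qquad p\in\Lambda^{2q-1}(\Omega),\qquad \nabla h\cdot\nabla p\in\Lambda^{2q-1}(\Omega).\tag{4}
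$$
*For $\mu>\lambda$, the constants in (4) on $\Omega_\mu$ are uniform over $\mathcal M$. Sufficiency holds on any open subset of $K$ without the Morse condition, with stability constants controlled by those in (2) and (4).*

*Proof idea.* Both diffused densities solve the heat equation, which gives a transport equation for $u$ along $V$. A high-frequency component of $p$ must therefore be carried along the gradient flow of $h$. Diffusion damps frequency $\xi$ at a rate proportional to $|\xi|^2$, so the transport equation can persist across noise levels only if the flow preserves $|\xi|$. Every point of $\Omega$ flows, forward or backward, to a nondegenerate critical point, where no nonzero covector keeps a constant length. We turn this obstruction into an elliptic equation for $u$. Appendices B and C prove the two implications.

The second condition in (4) does not follow from the third. If $h$ has two peaks joined by a saddle, a density taking different constant values on their basins satisfies $\nabla h\cdot\nabla p=0$. Theorem 1 excludes such a jump.

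**Example 1 (The cusp cannot be moved).** In [YM, Proposition 7], $h=1+\psi/2$, and $\log|\psi|$ has negative definite Hessian on both components of $\{\psi\ne0\}$. Thus $h$ is Morse on $\Omega_0$. Their half-Hölder cusp cannot be placed anywhere in $\{\psi\neq0\}$ under *any* composition class, since $q\ge1$ already forces $p\in\Lambda^1$. Their value $q=2$ forces $p\in\Lambda^3$.

**Example 2 (The exponent $2q-1$ is attained).** Let $d\ge2$ and let $h$ be a positive constant plus a smooth radial bump with a nondegenerate peak. Take
$$
p(x)=2^{-d}+\chi(|x|)\,Y(x/|x|),
$$
where $\chi$ is a small smooth cutoff to an annulus in $\Omega_0$ and $Y$ is any odd $C^{2q-1}$ function on the sphere. The radial derivative does not act on $Y$, so (4) holds. Yet $p$ is no smoother than $Y$.

**Example 3 (Some nondegeneracy is needed).** Let $h=1+a(x_1)b(x_2)$, where $a,b\in C_c^\infty(-1,1)$, $a$ is small and odd, and $b=1$ on $[-1/2,1/2]$. Let $p$ depend only on $x_2$ and be constant for $|x_2|>1/4$. Then $e^g-1$ is the product of the posterior means of $a$ and $b$. The second mean is $1$ up to exponentially small terms for $|z_2|<1/2$, and it is smooth up to $v=0$ for $1/4<|z_2|<1$. The offset is therefore stable of every order in the open square, however rough $p$ is.

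### 4.2 Minimax rates and gains from pooling

For $0<s_0\le2q$, define
$$
r=\begin{cases}2q,&d\le2q,\\ \max\{s_0,\,2q-1\},&d>2q,\end{cases}
\qquad
a_*=\frac{r}{3r+d-2q},\qquad b_*=\frac{2q+1}{4q+2+d}.
$$

**Theorem 2 (Minimax rate where the groups differ).** *Fix $d\ge1$, $q\ge1$, $0<s_0\le2q$, $0<\lambda\le1/8$, and a sufficiently large $L$. For all $n\ge0$ and $n_\ell\ge1$,*
$$
c\big\{(n+n_\ell)^{-a_*}+n_\ell^{-b_*}\big\}\ \le\ \mathfrak R(n,n_\ell)\ \le\ \widetilde O\big((n+n_\ell)^{-a_*}\big)+\widetilde O\big(n_\ell^{-b_*}\big).
$$
*If the loss is integrated over all of $K$, the minimax risk is at least $c(n+n_\ell)^{-s_0/(2s_0+d)}$. All lower bounds use pairs that are constant on a boundary collar and satisfy Assumption 2 of [YM] with depth one, smoothness $q$ and arity $d+1$.*

*Proof idea.* By (4), both densities have an extra derivative along $\nabla h$. Their high-frequency components can be encoded by a few values on each flow line, and the unknown flow is inexpensive to encode. Minimum-distance selection gives the upper bound. The lower bound perturbs $p$ on cells aligned with a radial flow. These cells are isotropic when $d\le2q$ and elongated when $d>2q$ and $s_0<2q$. The exponent $b_*$ is the classical one for a ratio of smoothness $2q+1$. Appendices D and E give the details.

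*Separate fitting.* For $s_0\le2q-1$, the optimal rate without pooled data is, up to logarithms,
$$
n_\ell^{-2q/(4q+d)}\quad(d\le2q),\qquad\qquad n_\ell^{-(2q-1)/(4q+d-3)}\quad(d>2q).
$$
Both exponents exceed $q/(2q+d+1)$. On $\Omega_{2\lambda}$, separate fitting therefore beats (1) even when (1) is given unlimited pooled data.

*Positive transfer.* Since $a_*<b_*$, pooling does give a polynomial gain, which saturates at $n\approx n_\ell^{b_*/a_*}$. The exponent $a_*$ is that of an isotropic Hölder class with smoothness in $(2q-1,2q]$, while $b_*$ corresponds to smoothness $2q+1$. The gain is thus at least one derivative and less than two, however small $s_0$ is. The slower pooled term in (1) is necessary for the global loss, but its lower bound comes from the set where the ratio is constant.

## 5 Conclusion

For nondegenerate ratios, a stable offset forces the pooled density to be smooth wherever the groups differ. Condition (4) describes this smoothness exactly and determines how much a pooled sample can help on that region.

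**Limitations.** Our estimator searches over finite nets and uses the parameters of $\mathcal M$. We do not show that neural score matching attains its rate. Theorem 1 and the upper bound in Theorem 2 apply to every composition class in [YM], subject to the other stated conditions. The lower bounds concern constituents of full arity, and lower arity may permit faster rates. We do not optimize logarithmic factors.

## References

- G. Alessandrini (1986). An identification problem for an elliptic equation in two variables. *Ann. Mat. Pura Appl.* 145.
- N. Brosse and A. Dalalyan (2026). Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514.
- R. de la Llave, J. Marco and R. Moriyón (1986). Canonical perturbation theory of Anosov systems and regularity results for the Livšic cohomology equation. *Ann. of Math.* 123.
- D. Dũng, V. Temlyakov and T. Ullrich (2018). *Hyperbolic Cross Approximation*. Birkhäuser.
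- J. Fan, Y. Gu and X. Li (2025). Optimal estimation of a factorizable density using diffusion models with ReLU neural networks. arXiv:2510.03994.
- H. K. Kwon, D. Kim, I. Ohn and M. Chae (2025). Nonparametric estimation of a factorizable density using diffusion models. arXiv:2501.01783.
- F. Liu, Y. Yang and W. Zhu (2026). Diffusion score estimation with shallow neural networks: regularity, approximation, and finite-sample rates. arXiv:2610.27206.
- K. Oko, S. Akiyama and T. Suzuki (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.
- Y. Ouyang, L. Xie, H. Zha and G. Cheng (2024). Transfer learning for diffusion models. *NeurIPS*.
- G. Richter (1981). An inverse problem for the steady state diffusion equation. *SIAM J. Appl. Math.* 41.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- C. Xie, J. Blanchet and R. Xu (2026). Sobolev regularized score difference estimation in diffusion models. arXiv:2608.18237.
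- [YM] H. Yang and O. H. Madrid Padilla (2026). Two-stage score estimation for group-specific diffusion models. arXiv:2610.20979.
- Y. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## A Notation and function classes

Put $s=2q-1\ge1$. We write $F\lessapprox G$, or $F=\widetilde O(G)$, if $|F|\le CG\log^C(e/\delta)$, where $\delta$ is the small parameter under discussion, usually $v$. Constants may depend on the order of differentiation. The heat operator $\mathsf H=\partial_v-\frac12\sum_i\partial_i^2$ satisfies
$$
\mathsf H(FG)=F\,\mathsf HG+G\,\mathsf HF-\nabla F\cdot\nabla G .
$$

For $\sigma\in\mathbb R$, let $S^\sigma(U)$ consist of the smooth functions on $U\times(0,1]$ such that, on every compact subset of $U$,
$$
|\nabla^k\partial_v^jF|\lessapprox v^{-(k+2j-\sigma)_+/2}\qquad\text{for all }k,j\ge0.\tag{5}
$$
We call $k+2j$ the parabolic order. By (2), $u\asymp1$ on $K\times(0,1]$ and $|g|\le\log L$. For $v$ bounded away from zero, all derivatives of $u$ and $g$ are locally bounded in terms of $L$, so only small $v$ matters.

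**Lemma 1 (Calculus).**

(a) *If $\sigma'\ge\max\{\sigma,0\}$, then $S^\sigma\cdot S^{\sigma'}\subset S^\sigma$. If $\sigma\ge0$, $F\in S^\sigma$ and $F\asymp1$, then $1/F,\log F\in S^\sigma$.*

(b) *It suffices to verify (5) for all $k$ and all sufficiently large $j$.*

(c) *If $F\in S^\sigma(U)$ with $\sigma>0$, the slices $F(\cdot,v)$ are uniformly in $\Lambda^\sigma(U)$. Their derivatives of order below $\sigma$ converge locally uniformly, at a polynomial rate, as $v\to0$.*

(d) *If $f$ is bounded on $\mathbb R^d$, then $P_vf\in S^0$. If also $f\in\Lambda^\sigma(U)$, then $P_vf\in S^\sigma(U)$.*

*Proof.* Part (a) follows from the product and chain rules and the inequality
$$
(i-\sigma)_++(j-\sigma')_+\le(i+j-\sigma)_+,\qquad i,j\ge0.\tag{6}
$$
For (b), integrate repeatedly from $v$ to $1$.

For (c), write $\sigma=k+\alpha$. Integrating in time gives $|\nabla^kF(z,v')-\nabla^kF(z,v)|\lessapprox (v')^{\alpha/2}$ for $v\le v'$, with logarithms in $v'$, and likewise for lower orders. This proves convergence. To compare two points at distance $\delta$, move to time $v'=\max\{v,\delta^2\}$ and use $|\nabla^{k+1}F|\lessapprox(v')^{(\alpha-1)/2}$.

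For (d), differentiate the Gaussian kernel. When $f\in\Lambda^\sigma$ and $k>\sigma$, subtract the Taylor polynomial of $f$ at $z$ to obtain $|\nabla^kP_vf(z)|\lessapprox v^{(\sigma-k)/2}$. The heat equation and (b) give the remaining bounds. ∎

The next lemma follows the method of Bernstein's inverse approximation theorem.

**Lemma 2 (Parabolic form of stability).** *The offset is $q$-stable on $U$ if and only if $V\in S^{2q}(U)$.*

*Proof.* The change of variables (3) is a diffeomorphism, smooth up to $t=0$. We may therefore replace $\Delta(x,t)$ by $V(z,v)$.

Suppose $f$ is holomorphic and bounded by $M$ on $\{|\zeta|<2\rho\}$, with $|f|\le\eta$ on $[-\rho,\rho]$. Then
$$
|f^{(j)}(0)|\le C_{j,\rho}\,\eta\log^{2j}(e+M/\eta).\tag{7}
$$
Indeed, the Taylor polynomial of degree $j+\lceil\log_2(e+M/\eta)\rceil$ is bounded by $2\eta$ on $[-\rho,\rho]$, and Markov's polynomial inequality applies.

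For fixed $(z,v)$, the Gaussian integrals defining $P_vp$ and $P_v(hp)$ are holomorphic and uniformly bounded at $(z+\sqrt v\zeta,\,v(1+\theta))$ for complex $|\zeta|,|\theta|\le1/2$. They are bounded below at the center. Cauchy's estimates show that $V$ is holomorphic and $O(v^{-1/2})$ on a smaller neighborhood of fixed radius in $(\zeta,\theta)$.

Assume stability. After subtracting its Taylor polynomial of degree $\lceil q\rceil-1$, the function $\theta\mapsto V(z,v(1+\theta))$ is $\widetilde O(v^q)$ for real $\theta$. Hence (7) gives $|\partial_v^jV|\lessapprox v^{q-j}$ for $j\ge q$. Apply (7) again to $\partial_v^jV$ along spatial lines, where its holomorphic extension is $O(v^{-j-1/2})$. Polarization gives
$$
|\nabla^k\partial_v^jV|\lessapprox v^{q-j-k/2}\qquad(j\ge q,\ k\ge0),
$$
and Lemma 1(b) yields $V\in S^{2q}$.

Conversely, let $V\in S^{2q}$ and $q=k+\alpha$. Space–time derivatives of ordinary order at most $k$ are $\widetilde O(1)$, and those of order $k+1$ are $\widetilde O(v^{\alpha-1})$. Join two points at distance $\delta$ by raising both times by $\delta$ and connecting the raised points. Integration along this path bounds the increment of the $k$th derivatives by $C\delta^\alpha\log^C(e/\tau)$ on $\{v\ge\tau\}$. ∎

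## B Proof of necessity in Theorem 1

Assume stability on $\Omega$. By Lemma 2, $V\in S^{s+1}$. Since $h$ is Lipschitz, $|e^g-h|\le C\sqrt v$ on $K$. Lemma 1(c) now shows that $h\in\Lambda^{s+2}$ and that $g(\cdot,v)\to\log h$ locally uniformly with two derivatives. It also shows that the symmetric matrix
$$
A=\nabla V=\nabla^2g
$$
is locally bounded and equicontinuous, uniformly in $v$.

### B.1 Two identities

Expanding $\mathsf H(e^gu)=0$ and using $\mathsf Hu=0$ gives
$$
V\cdot\nabla u=Bu,\qquad B=\mathsf Hg-\tfrac12|V|^2 .\tag{8}
$$
Applying $\mathsf H$ to (8) gives
$$
A:\nabla^2u=E\cdot\nabla u-Zu,\qquad E=\mathsf HV+\nabla B,\qquad Z=\mathsf HB,\tag{9}
$$
where the colon contracts two indices. Since $\nabla B=\mathsf HV-AV$,
$$
A\in S^s,\qquad \nabla B,\ E\in S^{s-1},\qquad\nabla Z\in S^{s-3}.\tag{10}
$$

We also need a bound on $Z$ itself:
$$
|Z|\lessapprox v^{-3/4}.\tag{11}
$$
Let $\omega$ be a smooth probability bump of radius $v^{1/4}$ around the given point. By (10), $|\nabla Z|\lessapprox v^{-1}$, so $Z$ oscillates by $\widetilde O(v^{-3/4})$ on its support. Integration by parts in (9) gives
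$$
\int\omega Zu=\int\{\omega E+\operatorname{div}(\omega A)\}\cdot\nabla u=\widetilde O(v^{-1/4}v^{-1/2}).
$$
Since $u\asymp1$, these two bounds prove (11).

### B.2 Ellipticity along the gradient flow

For fixed $v$, let $\Phi_\theta$ be the flow of $V(\cdot,v)$. Its Jacobian $J_\theta=D\Phi_\theta(z)$ solves $\dot J_\theta=A(\Phi_\theta z)J_\theta$. Define
$$
M_\theta(z)=J_\theta^{-1}A(\Phi_\theta z)J_\theta^{-\top}.
$$

**Lemma 3 (A positive definite difference).** *For every compact $W\subset\Omega$, there are $c,C>0$ and a compact $W'\subset\Omega$ with the following property. For small $v$ and each $z_0\in W$, some $\theta\in[-C,C]$ satisfies*
$$
M_\theta(z_0)-M_{\theta+1}(z_0)\succeq cI_d .
$$
*Trajectories starting within distance $c$ of $z_0$ remain in $W'$ between time $0$ and the times $\theta$, $\theta+1$.*

*Proof.* Choose $\mu>0$ with $W\subset\Omega_{\lambda+3\mu}$, and put $W'=\overline{\Omega_{\lambda+\mu}}$. Flow forward if $h(z_0)>\max I$ and backward otherwise. The function $g$ is monotone along the flow and uniformly close to $\log h$ on $W'$. Trajectories from a fixed neighborhood of $z_0$ therefore never leave $W'$.

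The Morse condition and the convergence of $g$ give $c_1>0$ such that, on $W'$ and for small $v$,
$$
|V|\le c_1\quad\Longrightarrow\quad\sigma_{\min}(A)\ge c_1 .
$$
Along the trajectory, $\int|V|^2\,d\theta\le2\log L$. Among the first $S$ unit time intervals, one interval $[\theta,\theta+1]$ has $\int|V|^2\le2S^{-1}\log L$. This part of the trajectory has length $O(S^{-1/2})$ and contains a point with $|V|=O(S^{-1/2})$. For a sufficiently large fixed $S$, the matrix $A$ is as close as we wish, throughout that interval, to a constant symmetric matrix $A_0$ with $\sigma_{\min}(A_0)\ge c_1$.

For $\xi\in\mathbb R^d$, put $\xi_\vartheta=J_\vartheta^{-\top}\xi$. Then $\dot\xi_\vartheta=-A\xi_\vartheta$ and $\xi^\top M_\vartheta\xi=\xi_\vartheta^\top A\xi_\vartheta$. Hence
$$
\xi^\top(M_\theta-M_{\theta+1})\xi=\xi_\theta^\top A_0(I_d-e^{-2A_0})\xi_\theta+o(1)|\xi_\theta|^2,
$$
where $o(1)\to0$ uniformly as $S\to\infty$. The function $x(1-e^{-2x})$ is positive and bounded away from zero on $\{|x|\ge c_1\}$. Fix $S$ large. Gronwall's inequality gives $|\xi_\theta|\ge c|\xi|$, which completes the proof. ∎

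### B.3 Gaining half a derivative

**Lemma 4.** *If $u\in S^\sigma(\Omega)$ with $0\le\sigma<s$, then $u\in S^{\sigma'}(\Omega)$ for $\sigma'=\min\{\sigma+\frac12,s\}$.*

*Proof.* Fix an integer $k>s$, and put
$$
T=u^{-1}\nabla^{k+2}u,\qquad\varepsilon=v^{(\sigma'-k-2)/2}.
$$

*Differentiating the identities.* We claim that, locally uniformly on $\Omega$,
$$
V\cdot\nabla T+A\star T=\widetilde O(\varepsilon),\qquad A:T=\widetilde O(\varepsilon),\tag{12}
$$
where $(A\star T)[e_1,\dots,e_{k+2}]=\sum_iT[e_1,\dots,Ae_i,\dots,e_{k+2}]$.

Differentiate (8) $k+2$ times and (9) $k$ times, then divide by $u$. In the first equation, the term $BT$ cancels because $V\cdot\nabla(u^{-1})=-Bu^{-1}$. In the second, (11) gives $|Z\nabla^ku|\lessapprox v^{(\sigma-k-3/2)/2}\le\varepsilon$.

By (10), every other remainder is a product of $\nabla^ju$ with a coefficient of size $\widetilde O(v^{-(i-s)_+/2})$, where $i\ge1$ and $i+j=k+2$. These products are $\widetilde O(\varepsilon)$ because
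$$
(i-s)_++(j-\sigma)_+=\max\{0,\ i-s,\ j-\sigma,\ k+2-s-\sigma\}\le k+2-\sigma'.
$$
This proves (12).

*Transport.* Fix $z_0$ and $v$, choose $\theta$ by Lemma 3, and let $|z-z_0|\le c$. By the first equation in (12), the $\vartheta$-derivative of $T(\Phi_\vartheta z)[J_\vartheta e_1,\dots,J_\vartheta e_{k+2}]$ is $\widetilde O(\varepsilon)$ for unit vectors $e_i$. For $\vartheta\in\{\theta,\theta+1\}$, we obtain
$$
T(z)=T(\Phi_\vartheta z)[J_\vartheta\,\cdot,\dots,J_\vartheta\,\cdot]+\widetilde O(\varepsilon).
$$
Contract this identity with $M_\vartheta(z)$. Since $J_\vartheta M_\vartheta J_\vartheta^\top=A(\Phi_\vartheta z)$, the second equation in (12) gives $M_\vartheta(z):T(z)=\widetilde O(\varepsilon)$. Thus $M=M_\theta-M_{\theta+1}$ satisfies
$$
M(z):\nabla^{k+2}u(z,v)=\widetilde O(\varepsilon).
$$

*Freezing the coefficients.* Put $M^0=M(z_0)$, so that $cI_d\preceq M^0\preceq CI_d$. Since $A$ is bounded and $|\nabla A|\lessapprox1$, Gronwall's inequality gives $|\nabla M|\lessapprox1$. Replacing $M(z)$ by $M^0$ therefore costs $\widetilde O(|z-z_0|v^{(\sigma-k-2)/2})$, which is $\widetilde O(\varepsilon|z-z_0|/\sqrt v)$. For $|z-z_0|>c$, we use the global bound $|\nabla^{k+2}u|\le Cv^{-(k+2)/2}\le C\varepsilon v^{-s/2}$. Together these give
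$$
|M^0:\nabla^{k+2}u(z,v)|\lessapprox\varepsilon\,(1+|z-z_0|/\sqrt v)^s,\qquad z\in\mathbb R^d.\tag{13}
$$

*Inversion.* Let $\gamma$ be a multi-index of order $N>d+s+2$, and let $\Psi$ have Fourier transform
$$
-\frac{(i\xi)^\gamma e^{-|\xi|^2/2}}{\xi^\top M^0\xi}.
$$
This multiplier has integrable derivatives through order $N-2$, so $|\Psi(y)|\le C(1+|y|)^{2-N}$. Put $\Psi_v=v^{-d/2}\Psi(\cdot/\sqrt v)$. Since $u(\cdot,v)$ is a Schwartz function, taking Fourier transforms shows that
$$
\partial^\gamma\nabla^ku(\cdot,2v)=v^{1-N/2}\,\Psi_v*\{M^0:\nabla^{k+2}u(\cdot,v)\}.
$$
By (13), the value at $z_0$ is $\widetilde O(v^{(\sigma'-k-N)/2})$. All spatial derivatives of sufficiently high order therefore satisfy the $S^{\sigma'}$ bounds. The heat equation and Lemma 1(b) finish the proof. ∎

**Completion of the proof.** Starting from $u\in S^0$, finitely many applications of Lemma 4 give $u\in S^s(\Omega)$. Since $u\to p$ in $L^1$, Lemma 1(c) gives $p\in\Lambda^s(\Omega)$.

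Equation (9) now yields $Z\in S^{s-2}$. Hence $\partial_vB=Z+\frac12\operatorname{div}\nabla B\in S^{s-2}$, and $B\in S^s$ by Lemma 1(b). In (8), the right side converges to an element of $\Lambda^s$. The left side equals $\operatorname{div}(uV)-u\operatorname{div}V$ and converges to $\nabla\log h\cdot\nabla p$ in distributions. Multiplying by $h$ proves (4).

The argument uses finitely many nested sets $\Omega_\mu$. Their boundaries are separated by distances controlled by $L$ and the gaps between the levels. All other constants come from (2), the stability bound and the Morse bound, so the conclusion is uniform over $\mathcal M$. ∎

## C Proof of sufficiency in Theorem 1

We first record a Schauder-type estimate. If $\sigma>0$ and $F\in S^{\sigma-2}$ with bounds uniform on $\mathbb R^d$, then
$$
D(\cdot,v)=\int_0^vP_{v-w}F(\cdot,w)\,dw\ \in S^\sigma .\tag{14}
$$
Let $k>\sigma$ and $j=\lceil\sigma\rceil-1$. Place $j$ derivatives on $F$ when $w<v/2$, and all $k$ derivatives on $F$ otherwise. Then
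$$
|\nabla^kD|\lessapprox v^{-(k-j)/2}\int_0^{v/2}w^{-(j+2-\sigma)/2}\log^C(e/w)\,dw+v\cdot v^{-(k+2-\sigma)/2}\lessapprox v^{(\sigma-k)/2}.
$$
The same splitting bounds all derivatives at $v=1$. The equation $\mathsf HD=F$ and Lemma 1(b) prove (14).

Assume (4) near a point. Choose smooth cutoffs $\chi,\chi_1$ supported where (4) holds, with $\chi=1$ near the point and $\chi_1=1$ near $\operatorname{supp}\chi$. Put $\tilde p=\chi p$ and $\tilde h=\chi_1h$. Then
$$
f=\nabla\tilde h\cdot\nabla\tilde p=\chi\,\nabla h\cdot\nabla p+p\,\nabla h\cdot\nabla\chi\in\Lambda^s .
$$
Lemma 1(d) gives $a=P_v\tilde h\in S^{s+2}$ and $b=P_v\tilde p\in S^s$, uniformly on $\mathbb R^d$. Set
$$
R_1=\nabla a\cdot\nabla b,\qquad R=P_v(\tilde h\tilde p)-ab .
$$
The product rule gives
$$
\mathsf HR_1=-\nabla^2a:\nabla^2b\in S^{s-2},\qquad \mathsf HR=R_1 .
$$
The initial value of $R$ is zero. That of $R_1=\operatorname{div}(b\nabla a)-b\operatorname{div}\nabla a$ is $f$, because both products converge uniformly. Duhamel's formula and (14) give first $R_1\in S^s$ and then $R\in S^{s+2}$. Since $s\ge1$, Duhamel's formula also gives $|R|+|\nabla R|\lessapprox v$.

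Near the point, $1/b\in S^s$. Consider a term in a derivative of $R/b$ with parabolic order $i$ on $R$ and $j$ on $1/b$. If $i\le1$, it is $\widetilde O(v^{1-(j-s)_+/2})$. If $i\ge2$, apply (6) to $i-2$ and $j$. In both cases the term is $\widetilde O(v^{-(i+j-s-2)_+/2})$, so $R/b\in S^{s+2}$.

Near the point, $e^g$ differs from $a+R/b$ by a function whose derivatives are all exponentially small in $1/v$. Thus $g\in S^{s+2}$ and $V\in S^{2q}$. Lemma 2 gives stability. ∎

## D Proof of the upper bound in Theorem 2

Partition $K$ into cubes of a small fixed side, so that any cube $Q$ meeting $\Omega_{2\lambda}$ has its concentric dilate $5Q$ inside $\Omega_{3\lambda/2}$. Let $\mathcal F_Q$ contain the restrictions to $Q$ of $p$ and $hp$, over all pairs in $\mathcal M$ for which $Q$ meets $\Omega_{2\lambda}$. Put $\bar s=\max\{s_0,s\}$ and
$$
\kappa=1+\frac{d-2q}{r}=\max\Big\{\frac d{s+1},\ 1+\frac{d-1-s}{\bar s}\Big\},\qquad\text{so that}\quad a_*=\frac1{2+\kappa}.
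$$
By the usual approximation with quantized piecewise Taylor polynomials, a family with uniform $\Lambda^\sigma$ bounds on a cube has sup-norm metric entropy $\widetilde O(\epsilon^{-d/\sigma})$.

**Lemma 5 (Entropy).** *The class $\mathcal F_Q$ has sup-norm metric entropy $\widetilde O(\epsilon^{-\kappa})$.*

*Proof.* Multiply the density by a cutoff equal to one on $Q$ and supported in $2Q$, and call the result $f$. Multiply $\nabla h$ by a cutoff equal to one on $4Q$ and supported in $5Q$, and call the result $X$. Theorem 1 gives uniform bounds
$$
f\in\Lambda^{\bar s},\qquad X\cdot\nabla f\in\Lambda^s,\qquad X\in\Lambda^{s+1}.
$$
Cover $4Q$ by a bounded number of small convex pieces. By the Morse bound and equicontinuity of $\nabla^2h$, the map $X$ is uniformly bi-Lipschitz on each piece that meets $\{|X|\le1/(2L)\}$. Hence
$$
\operatorname{vol}\{x\in4Q:|X(x)|\le y\}\le Cy,\qquad y>0.\tag{15}
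$$

*Frequency decomposition.* Let $\Theta$ be a real Schwartz function whose Fourier transform equals one near zero and is supported in the unit ball. Put $\Theta_N=N^d\Theta(N\cdot)$. Choose powers of two $N_0\le N_1$ with $N_0\asymp\epsilon^{-1/(s+1)}$ and $N_1\asymp\epsilon^{-1/\bar s}$. For dyadic $N$, set
$$
f_{N_0}=\Theta_{N_0}*f,\qquad f_N=(\Theta_N-\Theta_{N/2})*f\quad(N_0<N\le N_1).
$$
Then $\|f-\sum_Nf_N\|_\infty\lessapprox\epsilon$, and each $f_N$ is $O(\epsilon)$ outside $3Q$. For $N>N_0$,
$$
\|f_N\|_\infty+\|X\cdot\nabla f_N\|_\infty\lessapprox N^{-s}.\tag{16}
$$
The first bound holds because $\Theta_N$ reproduces polynomials. The second follows from $X\cdot\nabla f\in\Lambda^s$ once we bound the commutator
$$
X\cdot\nabla(\Theta_N*f)(x)-\Theta_N*(X\cdot\nabla f)(x)=\int\Theta_N(x-y)\{X(x)-X(y)\}\cdot\nabla f(y)\,dy .
$$
Split $f$ into its Taylor polynomial at $x$ and a remainder of size $\widetilde O(|y-x|^s)$. Integration by parts bounds the remainder's contribution by $\widetilde O(N^{-s})$. For the polynomial, the factor multiplying $\Theta_N$ is in $\Lambda^{s+1}$, has polynomial growth and vanishes at $x$. Its contribution is $\widetilde O(N^{-s-1})$. This proves (16).

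*Encoding the flow.* Choose an $\epsilon$-net of the fields $X$ from among these fields. Its log-cardinality is $\widetilde O(\epsilon^{-d/(s+1)})$. Bernstein's inequality gives $\|\nabla f_N\|_\infty\le CN\|f_N\|_\infty$, and $\epsilon N\le C$. We may therefore replace $X$ by a nearest net element while retaining (15) and (16).

*Covering by flow segments.* For $N>N_0$, put $\rho=c/N$ and $\eta=c\epsilon N^s$, with $c$ small. To each $x\in3Q$, associate the $\rho$-neighborhood of its $X$-trajectory over times $[-\eta,\eta]$. These tubes lie in $4Q$. Take a maximal disjoint family, with base points $x_i$.

The $i$th tube has volume at least $c'\rho^{d-1}(\rho+\eta|X(x_i)|)$. On this tube, $\rho+\eta|X|\le C(\rho+\eta|X(x_i)|)$. By (15), the number of tubes is at most
$$
C\rho^{1-d}\int_{4Q}\frac{dx}{\rho+\eta|X(x)|}\lessapprox\frac{N^{d-1}}{\eta}\asymp\frac{N^{d-1-s}}\epsilon\le C\epsilon^{-\kappa}.
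$$
The last inequality follows by checking $N=N_0$ and $N=N_1$. By maximality and Gronwall's inequality, every point of $3Q$ is within $C\rho$ of the trajectory of some $x_i$ over times $[-2\eta,2\eta]$.

*Encoding the density.* Record the net element, all values $f_N(x_i)$, and the values of $f_{N_0}$ on a $c/N_0$-grid of $3Q$. Round the values to multiples of $\epsilon$. The number of possible records has logarithm $\widetilde O(\epsilon^{-\kappa})$.

Suppose $f$ and $f'$ have the same record, and let $F=f_N-f_N'$. By (16), $F=\widetilde O(\epsilon)$ on the selected trajectories, or on the grid when $N=N_0$. The same bound holds outside $3Q$. Bernstein's inequality gives
$$
\|F\|_\infty\le\widetilde O(\epsilon)+Cc\,\|F\|_\infty .
$$
Take $c$ small and sum over $N$ to obtain $\|f-f'\|_\infty\lessapprox\epsilon$. Rescaling $\epsilon$ by a logarithmic factor proves the lemma. ∎

**The estimator.** We use the selection rule of Yatracos (1985). Given candidates $f_1,\dots,f_M$ on $Q$ and the empirical measure $\mathbb P_N$ of $N$ observations from $f$, select the candidate minimizing $\max_S|\int_Sf_i-\mathbb P_N(S)|$. The maximum runs over the sets $S=Q\cap\{f_j>f_k\}$. Since $\|f_j-f_k\|_{L^1(Q)}\le2\max_S|\int_S(f_j-f_k)|$, the triangle and Hoeffding inequalities give
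$$
\mathbb E\|\widehat f-f\|_{L^1(Q)}\le C\Big\{\min_i\|f_i-f\|_{L^1(Q)}+\sqrt{\log(2M)/N}\Big\}.\tag{17}
$$

We run the following procedure on every cube for which $\mathcal F_Q$ is nonempty.

If $n\le n_\ell$, apply (17) to the target sample and an $n_\ell^{-a_*}$-net of $\mathcal F_Q$. Lemma 5 gives error $\widetilde O(n_\ell^{-a_*})$ on every cube meeting $\Omega_{2\lambda}$.

If $n>n_\ell$, first use the pooled sample in the same way to obtain $\widehat p$ with error $\widetilde O(n^{-a_*})$. Conditional on $\widehat p$, apply (17) to the target sample with candidates $\widehat p\,h'$. Here $h'$ ranges over an $n_\ell^{-b_*}$-net of the possible ratios, which are uniformly in $\Lambda^{2q+1}$ on $Q$. The error is $\widetilde O(n^{-a_*})+\widetilde O(n_\ell^{-b_*})$.

Summing over the cubes that meet $\Omega_{2\lambda}$ proves the upper bound. ∎

## E Proof of the lower bounds in Theorem 2

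We use two estimates from [YM] that require no smoothness of $p$.

**Lemma 6 (Imported boundary and large-time bounds; [YM, Proposition 4 and Appendix G.2]).** *Assume (2), and suppose $h$ is constant outside a compact subset $S$ of the interior of $K$. For small $v$, each derivative of $g$ of positive order is $O(e^{-c/v})$, uniformly at any fixed positive distance from $S$. For each $t_0>0$, every space–time derivative of $\Delta$ is bounded on $\mathbb R^d\times[t_0,\infty)$.*

Suppose such a pair satisfies (4) on a neighborhood of $S$. Theorem 1 and Lemma 6 then give condition 2 of Definition 2. They also bound the $C^q$ norm of $\Delta$ by $\operatorname{polylog}(n)$ on the learning box of [YM], whose spatial radius is $O(\sqrt{\log n})$. Hölder extension from this box gives their Assumption 2 with depth one. It therefore suffices to verify (4) near $S$ with uniform constants.

**Base pair.** Take $p_*=2^{-d}$ and
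$$
h_*(x)=c_\partial\Big\{1+\mathbf 1_{\{|x|<1/2\}}\exp\Big(1-\frac1{1-4|x|^2}\Big)\Big\},
$$
where $c_\partial\in(1/2,1)$ makes $\int h_*p_*=1$. The only critical point in $\Omega_0$ is a nondegenerate maximum at the origin. The set $\Omega_{3\lambda}$ is a nonempty ball, and we fix a closed annulus inside it. All perturbations below are odd under $x\mapsto-x$, so both densities remain normalized.

**Reduction.** Suppose $\psi_1,\dots,\psi_M$ have disjoint supports and satisfy
$$
M\asymp w^{-D},\qquad\|\psi_i\|_\infty\le\delta=c_0w^\sigma,\qquad\|\psi_i\|_1\asymp\delta/M .
$$
Add $\sum_i\pm\psi_i$ to $p_*$ or to $h_*$, and let $N$ be the number of observations whose law is affected. Changing one sign changes the target density by order $\delta/M$ in $L^1$. It changes the data law by Kullback–Leibler divergence at most $CN\delta^2/M$.

With $w=N^{-1/(2\sigma+D)}$ and $c_0$ small, this divergence is at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that every estimator of the signs has worst-case expected Hamming error at least $cM$. The $L^1$ risk on the union of the supports is consequently at least
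$$
c\,N^{-\sigma/(2\sigma+D)}.\tag{18}
$$

**The pooled term.** Let $l=w^{r-s}$, which lies in $[w,1]$ because $s\le r\le s+1$. Choose order $1/l$ disjoint radial bumps $\chi_j$, of width comparable to $l$, in the annulus. Choose order $w^{1-d}$ odd functions $Y_k$ on the sphere with disjoint supports, each consisting of two antipodal bumps of width comparable to $w$. For $d=1$, use the sign function. Put
$$
\psi_{jk}(x)=c_0w^r\chi_j(|x|)Y_k(x/|x|),\qquad p=p_*+\sum_{j,k}\pm\psi_{jk},\qquad h=h_* .
$$
Derivatives of $p-p_*$ of order $i$ are $O(w^{r-i})$. Thus $p$ is bounded in $C^r$, and $r\ge\max\{s_0,s\}$.

Because $h_*$ is radial, $\nabla h_*\cdot\nabla$ acts only on $\chi_j$. Derivatives of $\nabla h_*\cdot\nabla p$ of order $i$ are therefore $O(w^{r-i}/l)=O(w^{s-i})$, so this function is bounded in $C^s$. Hence (4) holds uniformly, and the pairs belong to $\mathcal M$ for large $L$. Apply (18) with
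$$
\sigma=r,\qquad D=d-1+r-s=d+r-2q,\qquad N=n+n_\ell
$$
to obtain $c(n+n_\ell)^{-a_*}$.

**The offset term.** Keep $p=p_*$. Perturb $h_*$ in the annulus by odd pairs of isotropic bumps with width comparable to $w$ and height $c_0w^{2q+1}$. The ratios are bounded in $C^{2q+1}$, so (4) holds uniformly. For small $c_0$, they satisfy the Morse bound and the annulus remains inside $\Omega_{2\lambda}$. The pooled law is unchanged, so (18) with $(\sigma,D,N)=(2q+1,d,n_\ell)$ gives $cn_\ell^{-b_*}$.

**The global loss.** Keep $h=h_*$. Perturb $p_*$ by odd pairs of isotropic bumps of height $c_0w^{s_0}$ in $\{0.6<|x|<0.9\}$. The densities are bounded in $C^{s_0}$ and constant near $S=\{|x|\le1/2\}$, so the pairs belong to $\mathcal M$. Applying (18) with $(\sigma,D,N)=(s_0,d,n+n_\ell)$ gives $c(n+n_\ell)^{-s_0/(2s_0+d)}$.

In all three families, a target prevalence $\pi_\ell\le1/L$ makes $(1-\pi_\ell h)p/(1-\pi_\ell)$ a density. Each pair therefore arises from a two-group mixture. ∎
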